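\documentclass[10pt]{amsart}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\inprod}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\dtv}{d_{TV}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Exact Gaussian asymptotics for projections of unbounded rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Asymptotically exact formulas are derived for the distance from a fixed
rank $k$ projection of a random vector to a standard Gaussian vector.
Suppose the components are i.i.d., standardized and non-Gaussian, have all
moments, and have a law which dominates a multiple of Lebesgue measure on
an interval. Then the total variation distance is $2\Phi(\sigma/2)-1+o(1)$,
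where $\sigma^2$ is an explicit combination of power sums of the entries of
the projection matrix. The error tends to zero with the largest diagonal
entry $h$ of that matrix, uniformly in the rank and the subspace. If also
the entropy of the components is finite and $h\log(2k)\to0$, the relative
entropy is $(1+o(1))\sigma^2/2$, even when $\sigma\to\infty$. For bounded
exchangeable sequences with added Gaussian noise, we prove a finite de
Finetti theorem for projections, with error $O(k/n)$ on subspaces orthogonal
to $(1,\ldots,1)$. It yields a formula for the total variation distance on
such subspaces when $k\to\infty$, $h\to0$ and the relevant parameters
remain bounded.
\end{abstract}
\maketitle

\section{Introduction}
Let $X$ be a random vector in $\R^n$ whose components are independent copies
of a non-Gaussian variable with mean $0$ and variance $1$. For orthonormal
vectors $\theta_1,\ldots,\theta_k$ with
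$\theta_i=(\theta_i^1,\ldots,\theta_i^n)$, put
$v_r=(\theta_1^r,\ldots,\theta_k^r)\in\R^k$ and
$$S=\big(\inprod{\theta_1}{X},\ldots,\inprod{\theta_k}{X}\big)
=\sum_{r=1}^nX_rv_r.$$
The projection onto the span of the $\theta_i$ has matrix
$P_{rs}=\inprod{v_r}{v_s}$. Write
$$h=\max_rP_{rr},\qquad p_j=\sum_{r,s=1}^nP_{rs}^j.$$
All one-dimensional projections of $S$ are asymptotically Gaussian exactly
when $h\to0$; see Huber \cite{huber}. Meckes \cite{meckes} asked when $S$ as
a whole is close to a standard Gaussian vector $Z\in\R^k$. She gave bounds
for smooth test functions, both for independent and for exchangeable
components. For independent components, and directions which are random or
point to corners of the cube, her bounds allow $k=o(n^{1/6})$.

Much better upper bounds are now known. For convex sets, see Fang and Koike
\cite{fk} and the recent dimension-free inequalities of Ling \cite{ling} and
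Zhilova \cite{zhilova}. For entropy and transport distances, see
\cite{bg,reeves} for projections and \cite{emz,fathi,maitre} for sums of
i.i.d.\ vectors. These bounds do not determine the distance for a given
subspace. Edgeworth expansions do determine it \cite{bc,bcg}, but they are
set in a fixed dimension, where the density of $S$ is a small perturbation
of the Gaussian one.

The basic result of this paper computes the distance for every subspace
with small $h$, whether or not $S$ is close to Gaussian. Below, $\Phi$ is the
standard normal distribution function,
$\dtv(S,Z)=\sup_A|\P[S\in A]-\P[Z\in A]|$, and $D(S\|Z)$ is relative
entropy. A variable has \emph{score in $L^4$} if it has an absolutely
continuous density $q$ with $\int|q'/q|^4q<\infty$.

\begin{thm}\label{iid}
Let $X_1,\ldots,X_n$ be i.i.d.\ and non-Gaussian, with mean $0$, variance $1$,
moments of all orders, and cumulants $\kappa_j$. Suppose that the law of $X_1$
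dominates a positive multiple of Lebesgue measure on some interval. Let $m$
be the least even integer $m\ge4$ with $\kappa_m\ne0$ (one exists), and put
$$\sigma^2=\sum_{j=3}^m\frac{\kappa_j^2}{j!}\,p_j.$$
There are $C,c>0$, depending only on the law of $X_1$, such that for all $n$,
$k$ and orthonormal $\theta_1,\ldots,\theta_k$,
\begin{equation}\label{tv}
\big|\dtv(S,Z)-\big(2\Phi(\sigma/2)-1\big)\big|\le Ch^{1/9}.
\end{equation}
Along any sequence of subspaces, $\dtv(S,Z)\to0$ if and only if $\sigma\to0$.

If moreover $X_1$ has finite differential entropy and $h\log(2k)\le c$, or
if $X_1$ has score in $L^4$ and $h\le c$, then
\begin{equation}\label{ent}
\big|D(S\|Z)-\sigma^2/2\big|\le Ch^{1/4}\sigma^2.
\end{equation}
\end{thm}

Some smoothness is needed, since $\dtv(S,Z)=1$ for discrete $X_1$. The
exponents of $h$ are not claimed to be optimal. For $k=1$ and equal weights,
\eqref{ent} is the leading term of the expansion of Bobkov, Chistyakov and
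G\"otze \cite{bcg}. A transition of the same shape as \eqref{tv} was found by
R\'acz and Richey \cite{rr} between Wishart and Gaussian matrices, where both
densities are explicit.

Consider the two examples of \cite{meckes}. If $|\theta_i^r|=n^{-1/2}$ for all
$i,r$, then $h=k/n$, so \eqref{tv} determines the distance for all $k=o(n)$.
Since $p_j\le h^{j-2}k$, the projection is asymptotically Gaussian if
$k=o(n^{1/2})$, or if $\kappa_3=0$ and $k=o(n^{2/3})$. If $n=2^d$ and the
$\theta_i$ are the Walsh characters indexed by $A\subset\mathbb F_2^d$, then
$$p_j=n^{2-j}\,\#\{(a_1,\ldots,a_j)\in A^j:a_1+\cdots+a_j=0\}.$$
The distance is thus determined by the number of additive relations among the
frequencies. Subgroups give equality in $p_j\le h^{j-2}k$.

Next let the subspace be uniformly random, with $n^{3/5}\le k=o(n)$. By
concentration on the sphere, with probability tending to one all $P_{rr}$
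are $(1+o(1))k/n$ and all other entries are $O(\sqrt{k\log n}/n)$. Hence
$p_j=(1+o(1))k^j/n^{j-1}$ in probability for $j\ge4$. The same holds for $j=3$:
multiplying $P_{rs}$ by $\epsilon_r\epsilon_s$ for independent signs
$\epsilon_r$ preserves the law of $P$, and shows that the off-diagonal sum is
of order at most $(k\log n)^{3/2}/n^2$. For $X$ uniform on
$[-\sqrt3,\sqrt3]^n$, where $\kappa_4=-6/5$, it follows that, in probability,
\begin{align*}
\dtv(S,Z)&\to2\Phi\big(\sqrt6\,\lambda^2/20\big)-1
&&\text{if }k/n^{3/4}\to\lambda>0,\\
D(S\|Z)&=\Big(\frac3{100}+o(1)\Big)\frac{k^4}{n^3}
&&\text{if }n^{3/5}\le k=o(n/\log n).
\end{align*}

\medskip

Theorem \ref{iid} is a case of the following result, in which the components
need not have the same law. Tensors carry the Hilbert--Schmidt norm. Let
$\He_j$ be the monic Hermite polynomials, and let $H_j(z)$ be the symmetric
tensor with $\inprod{H_j(z)}{e^{\otimes j}}=\He_j(\inprod ze)$ for unit
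vectors $e$. Given an even $m\ge4$ and the cumulants $\kappa_{j,r}$ of $X_r$,
define
\begin{equation}\label{defs}\begin{gathered}
K_j=\sum_r\kappa_{j,r}v_r^{\otimes j},\qquad
\sigma^2=\sum_{j=3}^m\frac{\|K_j\|^2}{j!},\qquad
F(z)=\sum_{j=3}^{3m+3}\frac{\inprod{K_j}{H_j(z)}}{j!},\\
\Lambda=\sigma^2+p_m,\qquad \eps=h^{1/4}(1+\Lambda).
\end{gathered}\end{equation}
Write $\gamma$ for the law of $Z$ and $d_W$ for the $L^1$ Wasserstein distance
on the line.

\begin{thm}\label{indep}
Fix an even $m\ge4$. Let $X_1,\ldots,X_n$ be independent, with mean $0$,
variance $1$ and $\E|X_r|^q\le b_q$ for all $q$. Suppose that the law of each
$X_r$ dominates $b^{-1}$ times Lebesgue measure on an interval of length
$b^{-1}$. There are $C,c>0$, depending only on $m$, $b$ and the $b_q$, such
that the following hold.
\begin{enumerate}
\item $\big|\dtv(S,Z)-(2\Phi(\sigma/2)-1)\big|\le C\sqrt\eps$. If
$\Lambda\le b\sigma^2$, the right side may be replaced by $Ch^{1/9}$.
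\item If $D(X_r\|N(0,1))\le b$ for all $r$ and $h\log(2k)\le c$, then
\begin{equation}\label{ent2}
\big|D(S\|Z)-\sigma^2/2\big|\le Ch^{1/4}\Lambda.
\end{equation}
\item If each $X_r$ has a score with fourth moment at most $b$, and $h\le c$,
then \eqref{ent2} holds, and the density $f$ of $S$ with respect to $\gamma$
satisfies
\begin{equation}\label{local}
\E\Big|\log f(S)-F(S)+\frac{\sigma^2}2\Big|
+d_W\Big(\log f(S),N\Big(\frac{\sigma^2}2,\sigma^2\Big)\Big)
\le C(\eps+\sqrt\eps).
\end{equation}
\end{enumerate}
\end{thm}

Estimate \eqref{local} explains the formulas. When $\sigma$ is of order one,
the Edgeworth approximation $1+F$ to the density has to be replaced by
$\exp(F-\sigma^2/2)$.

\medskip

We turn to exchangeable sequences. Diaconis and Freedman \cite{df} showed that
$k$ coordinates of an exchangeable sequence of length $n$ over a fixed finite
alphabet are within $O(k/n)$ of a mixture of i.i.d.\ sequences. Han and
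Niles-Weed \cite{hnw} gave a version for noisy observations of $k$
coordinates. The next theorem replaces coordinates by linear forms, each of
which may involve the whole sequence.

\begin{thm}\label{finetti}
Let $(Y_1,\ldots,Y_n)$ be exchangeable with $|Y_r|\le M$. Given $Y$, let
$Y_1^*,\ldots,Y_n^*$ be i.i.d.\ from its empirical distribution. Then for
$\tau>0$, orthonormal $\theta_1,\ldots,\theta_k$, and an independent $Z$,
$$\dtv\Big(\sum_rY_rv_r+\tau Z,\ \sum_rY_r^*v_r+\tau Z\Big)\le
\frac{k+|\sum_rv_r|^2}{n}\sum_{l=2}^\infty\frac{(4M/\tau)^l}{\sqrt{l!}}.$$
\end{thm}

The noise cannot be omitted. If $Y$ is a random ordering of distinct numbers,
one generic linear form detects the repeated entries of $Y^*$. Under the
condition $\sum_r\theta_i^r=0$ of \cite{meckes}, the bound is $O(k/n)$, and
it leads to the following formula.

\begin{thm}\label{exch}
Fix $M,\tau>0$ and an even $m\ge4$. For each $n$, let $X=Y+\tau G$, where $Y$
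is exchangeable with $|Y_r|\le M$ and $G$ is an independent standard Gaussian
vector. Let $\theta_1,\ldots,\theta_k$ be orthonormal with
$\sum_r\theta_i^r=0$. For $j\ge3$ let $\hat\kappa_j$ be the $j$th cumulant of
the empirical distribution of $Y$, and let $\hat\kappa_2$ be its variance plus
$\tau^2-1$. Define the random vector
$$\Delta=\big(\hat\kappa_j\sqrt{p_j/j!}\big)_{j=2}^m.$$
Suppose that $k\to\infty$, $h\to0$, $p_m$ is bounded, and the laws of $\Delta$
are tight. Then
$$\dtv(S,Z)-\dtv(\Delta+\widetilde Z,\widetilde Z)\to0,$$
where $\widetilde Z$ is standard Gaussian in $\R^{m-1}$ and independent of
$\Delta$.
\end{thm}

Under these hypotheses, $S$ is therefore asymptotically Gaussian in total
variation if and only if $\Delta\to0$ in probability. For a random ordering
of a fixed population, $\Delta$ is deterministic and the distance is
$2\Phi(|\Delta|/2)-1+o(1)$.

\section{Proofs}

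Constants $C,c$ may change from line to line, but never depend on $n$, $k$ or
the $\theta_i$. Write $e_r=v_r/|v_r|$, omitting terms with $v_r=0$, and write
$\|\cdot\|_2$ for the $L^2$ norm of a random vector. Since
$\sum_rv_rv_r^T=I$, the map $a\mapsto\sum_ra_rv_r$ is a contraction. Applying
this to the last index of a tensor gives
\begin{equation}\label{frame}
\Big\|\sum_ra_rv_r^{\otimes j}\Big\|^2\le\sum_ra_r^2|v_r|^{2j-2}\qquad(j\ge1).
\end{equation}
Also $p_j=\|\sum_rv_r^{\otimes j}\|^2$ and $p_2=\sum_r|v_r|^2=k$. Because $m$ is
even and $|P_{rs}|\le h$,
\begin{equation}\label{high}
h^m\le\sum_r|v_r|^{2m}\le p_m,\qquad \|K_j\|^2\le Chp_m\quad(m<j\le3m+3).
\end{equation}

\begin{proof}[Proof of Theorem \ref{iid} from Theorem \ref{indep}]
If all even cumulants of order at least $4$ vanished, the difference of two
independent copies of $X_1$ would have Gaussian moments, and so be Gaussian.
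Cram\'er's decomposition theorem would make $X_1$ Gaussian. Thus $m$ exists.
Now $\|K_j\|^2=\kappa_j^2p_j$ and $\Lambda\le(1+m!/\kappa_m^2)\sigma^2$, so
Theorem \ref{indep} gives \eqref{tv} and \eqref{ent}.

If $\sigma\to0$, then $h\to0$ by \eqref{high}, and $\dtv(S,Z)\to0$ by
\eqref{tv}. Conversely, let $\dtv(S,Z)\to0$ and choose $r$ with $|v_r|^2=h$.
The asymptotically Gaussian variable $\inprod{S}{e_r}$ is $\sqrt hX_r$ plus an
independent variable of variance at most $1$. Cram\'er's theorem, applied to
subsequential limits, forces $h\to0$. Then \eqref{tv} gives $\sigma\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exch} from Theorems \ref{indep} and
\ref{finetti}]
Since $k/n\le h$, we may replace $Y$ by $Y^*$. Passing to a subsequence, assume
that each $p_j$, $2\le j\le m$, either tends to zero or is bounded away from
zero. In the first case $\Delta_j\to0$ uniformly, and we delete that coordinate
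from $\Delta$ and $\widetilde Z$. For the remaining $j$, put
$$T_j(z)=(j!\,p_j)^{-1/2}\sum_r\inprod{v_r^{\otimes j}}{H_j(z)}.$$
By \eqref{frame}, $\sum_rv_r^{\otimes j}$ has operator norm at most
$h^{(j-2)/2}$ as a map from $l$-tensors to $(j-l)$-tensors, for $0<l<j$. So the
nontrivial contractions of $p_j^{-1/2}\sum_rv_r^{\otimes j}$ with itself have
norm at most $h^{(j-2)/2}p_j^{-1/2}$, which tends to zero. Normalized Gaussian
chaoses of distinct orders with this property converge jointly to independent
standard normals \cite{pt}. Thus $T=(T_j)$ converges in law to $\widetilde Z$
under $\gamma$.

Let $\hat f$ be the density of $S$ with respect to $\gamma$, conditionally on
the empirical distribution. Fix $a>0$ and any sequence of empirical
distributions with $|\Delta|\le a$. We claim that, in $\gamma$-probability,
\begin{equation}\label{lan}
\log\hat f=\inprod\Delta T-|\Delta|^2/2+o(1).
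\end{equation}
Put $\lambda=1+\hat\kappa_2=1+O(k^{-1/2})$. As $\sum_rv_r=0$, the $Y_r^*$ may be
centered. Theorem \ref{indep}(3) then applies to $S/\sqrt\lambda$, with uniform
constants and bounded $\Lambda$. By the second estimate in \eqref{local} and
Le Cam's first lemma, the law of $S/\sqrt\lambda$ and $\gamma$ are mutually
contiguous. The first estimate and \eqref{high} now show that its density
satisfies $\log f=\sum_{j\ge3}(\Delta_jT_j-\Delta_j^2/2)+o(1)$ in
$\gamma$-probability.

If $\gamma_\lambda$ is the law of $\sqrt\lambda Z$, then
$\hat f(z)=f(z/\sqrt\lambda)\frac{d\gamma_\lambda}{d\gamma}(z)$. Direct
calculation gives
$\log\frac{d\gamma_\lambda}{d\gamma}=\Delta_2T_2-\Delta_2^2/2+o(1)$, and
likewise shows that $\gamma_{1/\lambda}$ is contiguous to $\gamma$. It remains
to check that $T_j(z/\sqrt\lambda)-T_j(z)\to0$ in $L^2(\gamma)$ for $j\ge3$. Use
$$\He_j(tx)=\sum_{0\le i\le j/2}\frac{j!}{2^ii!(j-2i)!}\,
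t^{j-2i}(t^2-1)^i\,\He_{j-2i}(x).$$
The term $i=0$ gives $\lambda^{-j/2}T_j(z)$. A term with $i\ge1$ has norm at most
$Ck^{-i/2}\|\sum_r|v_r|^{2i}v_r^{\otimes(j-2i)}\|$. This is at most $C\sqrt h$
if $j>2i$, by \eqref{frame}, and at most $Ch$ if $j=2i\ge4$. This proves
\eqref{lan}.

By \eqref{lan}, all subsequential limit laws of $\hat f$ under $\gamma$ have
mean one, so $\hat f$ is uniformly integrable. Hence
$\hat f-e^{\inprod\Delta T-|\Delta|^2/2}\to0$ in $L^1(\gamma)$ on
$\{|T|\le a\}$. The sequence was arbitrary, so this is uniform over empirical
distributions with $|\Delta|\le a$. Since
$\dtv(S,Z)=\int(1-\E\hat f)_+\,d\gamma$,
$$\dtv(S,Z)=\int_{|T|\le a}\Big(1-\E\big[1_{|\Delta|\le a}\,
e^{\inprod\Delta T-|\Delta|^2/2}\big]\Big)_+d\gamma+o(1)
+O\big(\P[|\Delta|>a]+\gamma(|T|>a)\big).$$
The same formula holds for $\dtv(\Delta+\widetilde Z,\widetilde Z)$, with
$\widetilde Z$ in place of $T$. The integrands are uniformly bounded and
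uniformly Lipschitz functions of $T$ on the ball. Let $n\to\infty$ and then
$a\to\infty$.
\end{proof}

Theorem \ref{indep} will be deduced from the following abstract result. The
idea is to expand the gradient of $\log f$, for which an expansion stays
accurate even when $f$ is far from $1$. Here $K_{j+1}\cdot\Xi\in\R^k$ denotes
the contraction of $K_{j+1}$ with a $j$-tensor $\Xi$.

\begin{thm}\label{abstract}
Let $N=3m+2$, and use the notation \eqref{defs}, with $|\kappa_{j,r}|\le B$ for
$j\le N+1$. Let $W$ be a random vector in $\R^k$ with
$\E|\inprod We|^q\le B_q$ for all $q$ and all unit vectors $e$. Suppose there are
$j$-tensors $\Xi_j$, $1\le j\le N$, which are functions of $W$ and satisfy
\begin{enumerate}
\item $\E\nabla^jg(W)=\E[g(W)\Xi_j]$ for all $g\in C_c^\infty(\R^k)$;
\item $\E\inprod{A}{\Xi_j}^2\le B\|A\|^2$ for all tensors $A$, and
$\E\inprod{\Xi_1}e^4\le B$ for unit $e$;
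\item $W-\Xi_1=\sum_{j=2}^N\frac1{j!}K_{j+1}\cdot\Xi_j+R$, where
$\E|R|^2\le Bhp_m$.
\end{enumerate}
Then \eqref{ent2} and \eqref{local} hold with $W$ in place of $S$, with $C$
depending only on $m$, $B$ and the $B_q$.
\end{thm}

\begin{proof}
The following inequality will be used three times. Let $U$ be a random vector
with $\E\inprod Ue^4\le C$ for unit $e$, and let $\eta_r$ be random variables
with $\E|\eta_r|^q\le C_q$ for all $q$. No independence is assumed. Then
\begin{equation}\label{trunc}
\sum_r|v_r|^2\,\E\big[\inprod U{v_r}^2\eta_r^2\big]\le
C\sqrt h\,\big(\E|U|^2+p_m\big).
\end{equation}
Indeed, the events $\{|v_r|\eta_r^2\le1\}$ contribute at most
$\sqrt h\sum_r\E\inprod U{v_r}^2=\sqrt h\,\E|U|^2$. On the complement of the
$r$th event, insert the factor $(|v_r|\eta_r^2)^{2m}\ge1$. The Cauchy--Schwarz
inequality bounds that contribution by $C|v_r|^{2m+4}$, and \eqref{high}
applies.

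\emph{Step 1: the score after smoothing.} By (1), $W$ has a Lebesgue density in
$W^{1,1}$ with logarithmic gradient $-\Xi_1$. Its density $f$ with respect to
$\gamma$ thus satisfies $\rho:=\nabla\log f(W)=W-\Xi_1$. By (2), (3) and
\eqref{high},
$$\E|\rho|^2\le C\Lambda,\qquad\E\inprod\rho e^4\le C\quad(|e|=1).$$
For $0<s<1$ and $Z$ independent of $W$, put
$$W_s=\sqrt s\,W+\sqrt{1-s}\,Z,\qquad W_s'=\sqrt{1-s}\,W-\sqrt s\,Z.$$
The pair $(W_s,W_s')$ has density $f(\sqrt s\,y+\sqrt{1-s}\,z)$ with respect to
$\gamma\otimes\gamma$. Integrating over $z$ gives the smooth positive density
$f_s(y)$ of $W_s$ with respect to $\gamma$. Differentiate this integral $l$
times in a unit direction $e$, putting one derivative on $f$ and the others on
the Gaussian kernel. The result is
\begin{equation}\label{deriv}
\frac{\partial_e^lf_s}{f_s}(W_s)=\frac{s^{l/2}}{(1-s)^{(l-1)/2}}\,
\E\big[\inprod\rho e\,\He_{l-1}(\inprod{W_s'}e)\,\big|\,W_s\big],\qquad l\ge1.
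\end{equation}
In particular, $\rho_s:=\nabla\log f_s(W_s)=\sqrt s\,\E[\rho|W_s]$, and
$\E|\rho_s|^2\le Cs\Lambda$.

\emph{Step 2: a polynomial vector field.} Define
$$\Psi_s(z)=\sum_{j=2}^N\frac{s^{(j+1)/2}}{j!}K_{j+1}\cdot H_j(z)
=\sum_r\phi_r(\inprod z{v_r})v_r,$$
where
$\phi_r(x)=\sum_{j=2}^Ns^{(j+1)/2}\kappa_{j+1,r}|v_r|^j\He_j(x/|v_r|)/j!$.
Since the sum starts at $j=2$,
\begin{equation}\label{phi}
|\phi_r'(x)|\le C\sqrt s\,|v_r|\,(1+|x|/|v_r|)^N.
\end{equation}
Orthogonality of the Hermite polynomials and \eqref{high} give
\begin{equation}\label{omega}
\omega(s):=\E|\Psi_s(Z)|^2=\sum_{j=3}^{N+1}\frac{s^j\|K_j\|^2}{(j-1)!}
\le Cs\Lambda,\qquad\int_0^1\frac{\omega(s)}s\,ds=\sigma^2+O(hp_m).
\end{equation}

By Talagrand's transport inequality and the Gaussian logarithmic Sobolev
inequality, $W_s$ can be coupled with a standard Gaussian vector $Z_s$ so that
$\E|W_s-Z_s|^2\le\E|\rho_s|^2\le C\Lambda$. Use \eqref{frame} with $j=1$, then
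\eqref{phi}, and then \eqref{trunc} with $U=W_s-Z_s$. This gives
\begin{equation}\label{couple}
\E|\Psi_s(W_s)-\Psi_s(Z_s)|^2\le Cs\sqrt h\,\Lambda.
\end{equation}

Next let $U=\Psi_s(Z)/|\Psi_s(Z)|$, with $U=0$ where $\Psi_s(Z)=0$. The gradient
of $|\Psi_s|$ at $Z$ is almost surely
$\sum_r\phi_r'(\inprod Z{v_r})\inprod U{v_r}v_r$. The Gaussian Poincar\'e
inequality and the same three estimates give
\begin{equation}\label{var}
\Var|\Psi_s(Z)|\le Cs\sqrt h\,(1+\Lambda).
\end{equation}

\emph{Step 3: the score is close to the polynomial field.} We show that
\begin{equation}\label{key}
\|\rho_s-\Psi_s(W_s)\|_2\le C\sqrt{s\Lambda}\,
\min\Big\{1,\frac{h^{1/4}}{\sqrt{1-s}}\Big\}.
\end{equation}
The bound $C\sqrt{s\Lambda}$ follows from Step 1, \eqref{omega} and
\eqref{couple}. We may therefore assume $1-s\ge h$. Let $q_s$ be the Lebesgue
density of $W_s$. Condition (1) gives
$\E[\Xi_j|W_s]=s^{j/2}\big((-\nabla)^jq_s/q_s\big)(W_s)$. Conditioning (3) on
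$W_s$ yields
$$\rho_s=\sum_{j=2}^N\frac{s^{(j+1)/2}}{j!}\sum_r\kappa_{j+1,r}|v_r|^j\,
\frac{(-\partial_{e_r})^jq_s}{q_s}(W_s)\,v_r+\sqrt s\,\E[R|W_s].$$
By the Leibniz rule,
$$\frac{(-\partial_e)^jq_s}{q_s}(y)=\sum_{l=0}^j\binom jl
\He_{j-l}(\inprod ye)\,\frac{(-\partial_e)^lf_s}{f_s}(y).$$
The terms with $l=0$ add up to $\Psi_s(W_s)$. For the others, use \eqref{deriv}.
Since $j\ge2$, $l\le j$ and $|v_r|^2\le1-s$, we have
$|v_r|^{j-1}(1-s)^{-(l-1)/2}\le|v_r|/\sqrt{1-s}$. Hence
$$\rho_s-\Psi_s(W_s)=\sqrt{\frac s{1-s}}\sum_r|v_r|\,
\E\big[\inprod\rho{v_r}\eta_r\,\big|\,W_s\big]v_r+\sqrt s\,\E[R|W_s],$$
where $\eta_r$ is a polynomial in $\inprod{W_s}{e_r}$ and $\inprod{W_s'}{e_r}$
with bounded degree and coefficients. Now \eqref{frame}, Jensen's inequality and
\eqref{trunc} with $U=\rho$ prove \eqref{key}.

Combining \eqref{omega}--\eqref{key} by the Cauchy--Schwarz inequality gives
\begin{equation}\label{conc}
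\big|\E|\rho_s|^2-\omega(s)\big|\le\frac{Csh^{1/4}\Lambda}{\sqrt{1-s}},\qquad
\E\big||\rho_s|^2-\omega(s)\big|\le\frac{Cs\eps}{\sqrt{1-s}}.
\end{equation}

\emph{Step 4: integration in $s$.} We use F\"ollmer's representation of the
density; see \cite{lehec}. Let $(\beta_s)_{0\le s\le1}$ be Brownian motion in
$\R^k$, and weight Wiener measure by $f(\beta_1)$. Under the new measure,
$\beta_1$ has the law of $W$ and $\beta_s/\sqrt s$ has the law of $W_s$. Put
$$u_s=s^{-1/2}(\nabla\log f_s)(\beta_s/\sqrt s),\qquad
w_s=s^{-1/2}\Psi_s(\beta_s/\sqrt s),\qquad V=\int_0^1|u_s|^2ds.$$
By \eqref{omega} and \eqref{conc},
$$|\E V-\sigma^2|\le Ch^{1/4}\Lambda,\qquad\E|V-\sigma^2|\le C\eps.$$
By Girsanov's theorem, $\tilde\beta_s=\beta_s-\int_0^su_t\,dt$ is a Brownian
motion. It\^o's formula, applied to the Wiener martingales with terminal values
$f(\beta_1)$ and $F(\beta_1)$, gives
$$\log f(\beta_1)=\int_0^1\langle u_s,d\tilde\beta_s\rangle+\frac V2,\qquad
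F(\beta_1)=\int_0^1\inprod{w_s}{d\beta_s}.$$
Thus $D(W\|Z)=\E V/2$, which proves \eqref{ent2}.

By the Dambis--Dubins--Schwarz theorem, the first stochastic integral equals
$\beta^*_V$ for a real Brownian motion $\beta^*$, in a filtration for which $V$
is a stopping time. Since
$\E(\beta^*_V-\beta^*_{\sigma^2})^2=\E|V-\sigma^2|$, the Wasserstein bound in
\eqref{local} follows. Finally,
$$\log f(\beta_1)-F(\beta_1)+\frac V2=
\int_0^1\langle u_s-w_s,d\tilde\beta_s\rangle+\int_0^1\inprod{u_s-w_s}{u_s}ds.$$
By \eqref{key} and $\min\{1,x\}^2\le x$, the first integral has second moment at
most $Ch^{1/4}\Lambda$. The second has first absolute moment at most
$Ch^{1/4}\Lambda$. This proves the rest of \eqref{local}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{indep}]
To construct the $\Xi_j$, we select $L=N+1=3m+3$ disjoint groups of coordinates
and integrate by parts once in each group. Each index $r$ receives a label
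$\ell_r\in\{0,1,\ldots,L\}$. For a constant $c_0>0$ specified below, put
$$\Gamma_i=\sum_{r:\ell_r=i}v_rv_r^T,\qquad\A_i=\{\Gamma_i\ge c_0I\},\qquad
\A=\bigcap_{i=1}^L\A_i.$$
Let $\A^r\subset\A$ be the same event with the vector $v_r$ deleted.

\emph{Step 1: the labels.} In case (3), the labels are deterministic. Marcus,
Spielman and Srivastava \cite[Corollary 1.5]{mss} proved that if
$\sum_rv_rv_r^T=I$ and $|v_r|^2\le h$, there is a partition into $L$ groups with
$\Gamma_i\le(L^{-1/2}+\sqrt h)^2I$ for every $i$. As $\sum_i\Gamma_i=I$, this
gives $\Gamma_i\ge(\frac1{2L}+h)I$ for small $h$. With $c_0=1/(2L)$, all the
events $\A^r$ are certain.

In cases (1) and (2) we split off a smooth part of each law, as in \cite{bc}.
Let $\nu_r$ be the law with density proportional to $x^4(1-x)^4$ on $[0,1]$,
moved affinely to the interval given for $X_r$. Its score has bounded fourth
moment. Choose a constant $\alpha_0>0$ such that the law of $X_r$ dominates
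$2L\alpha_0\nu_r$, and put $c_0=\alpha_0/4$. For
$\alpha\in[\alpha_0/2,\alpha_0]$, construct independent pairs $(\ell_r,X_r)$ so
that each nonzero label has probability $\alpha$, and $X_r$ has law $\nu_r$
given any nonzero label. Every conditional law of $X_r$ given $\ell_r$ is then
at most $C$ times its unconditional law.

For symmetric matrices $A_r$, independent signs $\epsilon_r$ and an integer
$q\ge1$, the matrix Khintchine inequality (see \cite{mjcft}) states that
$\E\tr(\sum_r\epsilon_rA_r)^{2q}\le(2q)^q\tr(\sum_rA_r^2)^q$. After
symmetrization, it gives
$$\E\tr(\Gamma_i-\alpha I)^{2q}\le(2q)^q\tr\Big(\sum_r|v_r|^2v_rv_r^T\Big)^q
\le(2q)^q\sum_r|v_r|^{2q+2}.$$
The last step is Jensen's inequality with weights $\inprod{v_r}e^2$, for each
$e$ in an orthonormal eigenbasis. Apply Markov's inequality, first with $q=m$
and then with $q=\lfloor c/h\rfloor$. For small $h$, and uniformly in $\alpha$,
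\begin{equation}\label{delta}
\P[\A_i^c]\le\delta:=C\min\{hp_m,\,ke^{-c/h}\}.
\end{equation}
The event $\A_i$ is increasing in the independent Bernoulli variables
$1_{\ell_r=i}$. By Russo's formula, $\frac d{d\alpha}\P[\A_i]$ is the expected
number of pivotal indices. By \eqref{delta}, this derivative is at most
$2\delta/\alpha_0$ for some $\alpha$ in the interval. Fix that $\alpha$. On
$\A\setminus\A^r$, the index $r$ is pivotal for some $\A_i$, so
\begin{equation}\label{piv}
\sum_r\P[\A\setminus\A^r]\le C\delta\le Chp_m.
\end{equation}

\emph{Step 2: the hypotheses of Theorem \ref{abstract}.} Assume
$\P[\A]\ge1/2$; this will be checked in Step 3. Let $\E'$ denote expectation
given $\A$, and let $W$ be $S$ conditioned on $\A$. The moment assumption on $W$
follows from the Marcinkiewicz--Zygmund inequality.

Condition on labels for which $\A$ holds. If $\ell_r\ne0$, let $\zeta_r$ be minus
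the logarithmic derivative of the conditional density of $X_r$, evaluated at
$X_r$. Put
$$\xi_i=\Gamma_i^{-1}\sum_{r:\ell_r=i}\zeta_rv_r.$$
The $\zeta_r$ are independent and centered, with bounded fourth moments. Also
$\sum_{\ell_r=i}\inprod{\Gamma_i^{-1}e}{v_r}^2\le1/c_0$ for unit $e$. So the
$\xi_i$ are independent and centered, and their one-dimensional projections have
bounded fourth moments. Integration by parts in the variables of group $i$
replaces $\nabla g(S)$ by $g(S)\xi_i$, and does not affect the other $\xi$'s.
Thus
\begin{equation}\label{ibp}
\E[\nabla^jg(S)\,|\,\ell]=\E[g(S)\,\xi_1\otimes\cdots\otimes\xi_j\,|\,\ell],
\qquad j\le L.
\end{equation}
Set $\Xi_j=\E'[\xi_1\otimes\cdots\otimes\xi_j|S]$. Condition (1) follows from
\eqref{ibp}. Condition (2) holds because, given the labels, the covariance of the
tensor product is the tensor product of the covariances.

For condition (3), put
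$$Q_r=X_r-\sum_{j=1}^N\frac{\kappa_{j+1,r}}{j!}\prod_{i=1}^j\inprod{\xi_i}{v_r},
\qquad a_r=\E'[1_{\A^r}Q_r|S],\qquad a_r'=\E'[1_{\A\setminus\A^r}Q_r|S].$$
Since $\kappa_{2,r}=1$ and $\sum_rv_rv_r^T=I$, the remainder in (3) is
$R=\sum_r(a_r+a_r')v_r$. On $\A$ we have $\E[Q_r^4|\ell]\le C$. It follows that
$\E'a_r^4\le C$, and by \eqref{piv} that $\sum_r\E'(a_r')^2\le Chp_m$.

To estimate $a_r$, take $g\in C_c^\infty(\R^k)$ with $|g|\le1$, and let
$$\psi(x)=\E\big[1_{\A^r}\,g(S-X_rv_r+xv_r)\big].$$
Both $\A^r$ and $S-X_rv_r$ depend only on indices other than $r$. Hence
\eqref{ibp} gives
$$\E[1_{\A^r}Q_rg(S)]=\E[X_r\psi(X_r)]-
\sum_{j=1}^N\frac{\kappa_{j+1,r}}{j!}\E\psi^{(j)}(X_r).$$
The cumulant expansion \cite[Proposition 3.1]{lp} says that, for a centered
variable, the right side is at most $C_N\E|X_r|^{N+2}\sup|\psi^{(N+1)}|$ in
absolute value. Apply \eqref{ibp} with $j=L$ to the family with $v_r$ deleted,
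which is permitted on $\A^r$. This gives $\sup|\psi^{(N+1)}|\le C|v_r|^{3m+3}$.
Taking the supremum over $g$ yields $\E'|a_r|\le C|v_r|^{3m+3}$, and so
$$\E'a_r^2\le(\E'|a_r|)^{2/3}(\E'a_r^4)^{1/3}\le C|v_r|^{2m+2}.$$
By \eqref{frame} and \eqref{high}, $\E'|R|^2\le Chp_m$. Theorem \ref{abstract}
therefore applies to $W$.

\emph{Step 3: removing the conditioning.} In case (3), $W=S$ and the proof is
complete.

For (1), we may assume $\eps\le c$. Then $h$ is small, and
$\dtv(S,W)\le\P[\A^c]\le C\eps\le1/2$ by \eqref{delta}. If $f$ is the density of
$W$ with respect to $\gamma$, then
$$\dtv(W,Z)=\E\big(1-e^{-\log f(W)}\big)_+.$$
The function $(1-e^{-x})_+$ is $1$-Lipschitz, and its mean under
$N(\sigma^2/2,\sigma^2)$ is $2\Phi(\sigma/2)-1$. The first assertion of (1) now
follows from \eqref{local}.

Suppose that $\Lambda\le b\sigma^2$. If $\sigma\le h^{-1/72}$, then
$\sqrt\eps\le Ch^{1/9}$, as required. Otherwise we may assume $h\le c$, and apply
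case (3) to $\bar X=(X+G)/\sqrt2$, with $G$ an independent standard Gaussian
vector. Its components have scores with fourth moment at most $12$. Its
parameters satisfy $2^{-m}\sigma^2\le\bar\sigma^2\le\sigma^2$ and
$\bar\eps+\sqrt{\bar\eps}\le Ch^{1/8}\bar\sigma^2$. By \eqref{local} and Markov's
inequality,
$$\P\big[\log\bar f(\bar S)<\bar\sigma^2/8\big]\le e^{-\bar\sigma^2/32}+Ch^{1/8}.$$
Adding independent noise cannot increase total variation, so
$$1-\dtv(S,Z)\le1-\dtv(\bar S,Z)=\E\min\{1,1/\bar f(\bar S)\}
\le2e^{-\bar\sigma^2/32}+Ch^{1/8}.$$
Thus $\dtv(S,Z)$ and $2\Phi(\sigma/2)-1$ are both within $Ch^{1/8}$ of $1$. This
proves (1).

For (2), let $t=\P[\A^c]$. If $h\log(2k)$ is small enough, then \eqref{delta} and
\eqref{high} give $t\le1/2$ and
\begin{equation}\label{tiny}
k\sqrt t\le Ce^{-c/h}\le Ch^{m+1}\le Chp_m.
\end{equation}
Let $W^c$ be $S$ conditioned on $\A^c$. Then
$$D(S\|Z)=(1-t)D(W\|Z)+tD(W^c\|Z)-I(1_{\A};S).$$
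The mutual information here lies between $0$ and the entropy of $1_\A$, which is
at most $C\sqrt t$. Write $\mathcal H$ for differential entropy. The inequality of
Zamir and Feder \cite{zf} implies
$\mathcal H(\sum_rU_rv_r)\ge k\min_r\mathcal H(U_r)$ for independent $U_r$. Given
the labels, the density of $X_r$ is at most $C$ times its unconditional density,
so its differential entropy is at least $-C$. By convexity of relative entropy
and $\E|S|^4\le Ck^2$,
$$0\le tD(W^c\|Z)\le\E\big[1_{\A^c}(Ck+|S|^2/2)\big]\le Ck\sqrt t.$$
Also $tD(W\|Z)\le Ch\Lambda$. Together with \eqref{tiny}, these estimates transfer
\eqref{ent2} from $W$ to $S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{finetti}]
By scaling, take $\tau=1$. Conditioning on the empirical distribution, we may
assume that $Y$ is a uniformly random ordering of a fixed population of $n$
numbers. Let $g:\R^k\to[0,1]$ be measurable and put $\bar g(x)=\E g(x+Z)$. Since
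$\nabla^l\bar g(x)=\E[g(x+Z)H_l(Z)]$ and
$\E\inprod A{H_l(Z)}^2\le l!\|A\|^2$,
\begin{equation}\label{bessel}
\|\nabla^l\bar g(x)\|\le\sqrt{l!}.
\end{equation}
In particular, $\bar g$ is the sum of its Taylor series about any point.

We interpolate between sampling without and with replacement. At stage $j$, choose
a uniform $j$-element set $A$ of positions. Fill these by sampling without
replacement from the population. Fill the other positions by independent draws
from the whole population. Call the resulting values $Y_r$, and put
$T=\sum_rY_rv_r$ and $\mu_j=\E\bar g(T)$. Stage $n$ gives the original sequence
and stage $1$ gives $Y^*$, so we must bound $|\mu_1-\mu_n|$.

To pass from stage $j$ to stage $j-1$, remove a uniform element $r$ from $A$. For
each other $s\in A$, with probability $1/n$ copy the individual at $s$ into
position $r$. With the remaining probability, leave position $r$ unchanged. The
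individual at $r$ is now uniform and independent of the others. With
$d_{rs}=Y_s-Y_r$ and expectations taken at stage $j$, this shows that
$$\mu_{j-1}-\mu_j=\frac1{nj}\E\sum_{r,s\in A}\big[\bar g(T+d_{rs}v_r)-\bar g(T)\big].$$
Given $A$, exchanging positions $r,s\in A$ shows that $T+d_{rs}(v_r-v_s)$ has the
law of $T$. Symmetrizing the sum in $r$ and $s$, we obtain
\begin{align*}
\mu_j-\mu_{j-1}&=\frac1{2nj}\E\sum_{r,s\in A}\big[\bar g(T+d_{rs}v_r-d_{rs}v_s)
-\bar g(T+d_{rs}v_r)-\bar g(T-d_{rs}v_s)+\bar g(T)\big]\\
&=\frac1{2nj}\sum_{a,b\ge1}\frac{(-1)^b}{a!\,b!}\,
\E\Big\langle\nabla^{a+b}\bar g(T),
\sum_{r,s\in A}d_{rs}^{a+b}\,v_r^{\otimes a}\otimes v_s^{\otimes b}\Big\rangle.
\end{align*}
Put $U_{a,i}=\sum_{r\in A}Y_r^iv_r^{\otimes a}$ and $l=a+b$. By the binomial
theorem, the inner sum equals
$\sum_{i=0}^l(-1)^i\binom liU_{a,i}\otimes U_{b,l-i}$. We claim that
\begin{equation}\label{U}
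\E\|U_{a,i}\|^2\le M^{2i}\,\frac jn\Big(2k+\Big|\sum_rv_r\Big|^2\Big).
\end{equation}
For $a\ge2$ this follows from
$\|U_{a,i}\|^2\le M^{2i}\sum_{r\in A}\sum_sP_{rs}^2=M^{2i}\sum_{r\in A}P_{rr}$.
For $a=1$, the variables $w_r=1_{r\in A}Y_r^i$ are exchangeable, with
$|\E w_1w_2|\le\E w_1^2\le M^{2i}j/n$, and
$$\E|U_{1,i}|^2=(\E w_1^2-\E w_1w_2)\,k+(\E w_1w_2)\Big|\sum_rv_r\Big|^2.$$
This proves \eqref{U}.

Now use \eqref{bessel}, \eqref{U}, the Cauchy--Schwarz inequality and
$\sum_{a+b=l}1/(a!\,b!)\le2^l/l!$. They give
$$|\mu_j-\mu_{j-1}|\le\frac{2k+|\sum_rv_r|^2}{2n^2}
\sum_{l\ge2}\frac{(4M)^l}{\sqrt{l!}}.$$
Summing over $2\le j\le n$ and taking the supremum over $g$ completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bc} V.~Bally and L.~Caramellino. Asymptotic development for the CLT in
total variation distance. \emph{Bernoulli} 22 (2016).

\bibitem{bcg} S.~Bobkov, G.~Chistyakov and F.~G\"otze. Rate of convergence and
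Edgeworth-type expansion in the entropic central limit theorem.
\emph{Ann. Probab.} 41 (2013).

\bibitem{bg} S.~Bubeck and S.~Ganguly. Entropic CLT and phase transition in
high-dimensional Wishart matrices. \emph{Int. Math. Res. Not.} (2018).

\bibitem{df} P.~Diaconis and D.~Freedman. Finite exchangeable sequences.
\emph{Ann. Probab.} 8 (1980).

\bibitem{emz} R.~Eldan, D.~Mikulincer and A.~Zhai. The CLT in high dimensions:
quantitative bounds via martingale embedding. \emph{Ann. Probab.} 48 (2020).

\bibitem{fk} X.~Fang and Y.~Koike. Large-dimensional central limit theorem with
fourth-moment error bounds on convex sets and balls. arXiv:2009.00339.

\bibitem{fathi} M.~Fathi. Higher-order Stein kernels for Gaussian approximation.
\emph{Studia Math.} 256 (2021).

\bibitem{hnw} Y.~Han and J.~Niles-Weed. Approximate independence of permutation
mixtures. arXiv:2408.09341.

\bibitem{huber} P.~Huber. Robust regression: asymptotics, conjectures and Monte
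Carlo. \emph{Ann. Statist.} 1 (1973).

\bibitem{lehec} J.~Lehec. Representation formula for the entropy and functional
inequalities. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 49 (2013).

\bibitem{ling} Z.~Ling. The multivariate Berry--Esseen theorem with an absolute
constant. arXiv:2611.02195.

\bibitem{lp} A.~Lytova and L.~Pastur. Central limit theorem for linear eigenvalue
statistics of random matrices with independent entries. \emph{Ann. Probab.} 37
(2009).

\bibitem{mjcft} L.~Mackey, M.~Jordan, R.~Chen, B.~Farrell and J.~Tropp. Matrix
concentration inequalities via the method of exchangeable pairs.
\emph{Ann. Probab.} 42 (2014).

\bibitem{maitre} T.~Maitre. A dimension-free bound for the entropic central limit
theorem. arXiv:2612.22618.

\bibitem{mss} A.~Marcus, D.~Spielman and N.~Srivastava. Interlacing families II:
mixed characteristic polynomials and the Kadison--Singer problem.
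\emph{Ann. of Math.} 182 (2015).

\bibitem{meckes} E.~Meckes. Two multivariate central limit theorems.
arXiv:0706.0844.

\bibitem{pt} G.~Peccati and C.~Tudor. Gaussian limits for vector-valued multiple
stochastic integrals. \emph{S\'eminaire de Probabilit\'es XXXVIII}, Springer,
2005.

\bibitem{rr} M.~R\'acz and J.~Richey. A smooth transition from Wishart to GOE.
\emph{J. Theoret. Probab.} 32 (2019).

\bibitem{reeves} G.~Reeves. Conditional central limit theorems for Gaussian
projections. arXiv:1612.09252.

\bibitem{zf} R.~Zamir and M.~Feder. A generalization of the entropy power
inequality with applications. \emph{IEEE Trans. Inform. Theory} 39 (1993).

\bibitem{zhilova} M.~Zhilova. Sharp and explicit Berry--Esseen inequalities over
convex sets. arXiv:2611.13106.

\end{thebibliography}

\end{document}
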